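# Averaged Quantile Regressions and Zygmund Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted-average quantile regression $\int_0^1 q_{Y|X}(u)\psi(u)du=X'\beta$ can be estimated by least squares on a transformed outcome or, when all conditional quantiles are linear, by averaging quantile regressions. We ask when the two methods agree to first order. For errors independent of a bounded, non-saturated design, and under a tail condition slightly stronger than finite variance, they agree if and only if the error quantile function $Q$ satisfies $\int|Q(u+h)-2Q(u)+Q(u-h)|du=o(h)$ locally where $\psi\neq0$. A density is neither necessary nor sufficient. The result follows from a representation of all limit laws of the averaged estimator, which also covers heteroscedastic models. For errors on a grid, the limit is explicit, depends on the shape of the support of $X$, and need not be Gaussian. The tail condition is sharp: even with finite variance and a positive continuous density, the averaged estimator can fail to be $\sqrt T$-consistent, however extreme quantiles are truncated.

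## 1. Introduction

Chetverikov, Liu and Tsyvinski (2022), henceforth CLT, study the model
$$\int_0^1 q_{Y|X}(u)\psi(u)du=X'\beta,\tag{1}$$
where $q_{Y|X}$ is the conditional quantile function and $\psi$ is a given weighting function. It includes the mean, expected shortfall, and inequality regressions. They compare two estimators based on data $(X_t,Y_t)_{t\le T}$.

The first is the OLS regression on $X$ of a transformed outcome $R$. Writing $F$ for the conditional distribution function, this outcome satisfies
$$R=X'\beta+e,\qquad e=\int\big(F(s|X)-\mathbb I\{Y\le s\}\big)\psi(F(s|X))ds .$$
CLT give conditions under which estimating $F$ has no first-order effect. We therefore work with the version that uses the true $F$ and the full sample, and denote it by $\widehat\beta$. If $\psi\equiv1$, then $R=Y$ and $\widehat\beta$ is ordinary least squares.

The second, which CLT call the parametric estimator, is
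$$\widetilde\beta=\int_0^1\widetilde\beta(u)\psi(u)du,$$
where $\widetilde\beta(u)$ is the $u$-quantile regression estimator. CLT show that it can be inconsistent when the conditional quantiles are nonlinear, and they attribute the differences between the two estimators in their financial application to such nonlinearity.

This leaves a basic question open. *Do the two estimators agree when nothing is misspecified?* Consider the homoscedastic model
$$Y=X'\bar\beta+\varepsilon,\qquad \varepsilon\text{ independent of }X,\tag{2}$$
and let $Q$ be the quantile function of $\varepsilon$. For $\psi\equiv1$, we are asking whether the average of all quantile regressions is least squares up to $o_P(T^{-1/2})$. Without covariates, the two are identical for every error law.

With covariates, the answer depends on the fine structure of $Q$. Following Zygmund (1945), we call a nondecreasing function $m$ *Zygmund-smooth* on an open set $O\subset(0,1)$ if, for every compact interval $I\subset O$,
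$$\int_I|m(u+h)-2m(u)+m(u-h)|\,du=o(h)\quad\text{as }h\downarrow0.\tag{3}$$
Our main result is that, unless the design is saturated, $\sqrt T(\widetilde\beta-\widehat\beta)\to_P0$ if and only if $Q$ is Zygmund-smooth where $\psi\ne0$. Absolutely continuous functions satisfy (3), but so do some singular ones. The Cantor function does not, and neither does a function with a jump. In heteroscedastic models, the same condition characterizes the validity of the classical linear expansion of $\widetilde\beta$.

We also describe what happens when (3) fails. The estimator remains $\sqrt T$-consistent, but the inverse Hessian of the classical theory is replaced by the gradient of a convex function that need not be quadratic. We compute this function at the jumps of $Q$.

In model (2), these results require $\int_0^\infty\sqrt{\mathrm P(|\varepsilon|>y)}\,dy<\infty$. We show that no weaker bound on the tails guarantees $\sqrt T$-consistency, although OLS needs only a finite variance. CLT suggest truncating extreme quantiles and note the lack of a rule for doing so. In our counterexample, no truncation rule helps.

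**Related Literature.** Regression quantiles are due to Koenker and Bassett (1978). Weighted integrals of them were analyzed by Koenker and Portnoy (1987) and Gutenbrunner and Jurečková (1992); see Hössjer and Karlsson (2022) for a survey. Leorato, Peracchi and Tanase (2012) and Li, Zhang and He (2026) discuss their use for expected shortfall. In model (2), $\widehat\beta$ is close to the one-step L-estimator of Welsh (1987). The limit theory in this literature assumes a positive, regular density, and agreement with least squares is its expected conclusion. To our knowledge, neither a necessary condition for this agreement nor a limit theory without such assumptions was available.

Knight (1998) obtains nonstandard limits for a single regression quantile. Pointwise limits cannot settle our question, because the entire first-order error of $\widetilde\beta$ may come from a vanishing set of quantile indices.

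Without covariates, L-statistics are asymptotically normal with no density assumption (Stigler, 1974), except when $\psi$ and $Q$ share a discontinuity (Stigler, 1973). We exclude that case, so the non-normality found here is caused by the covariates. Beare and Kaji (2026), building on del Barrio, Giné and Matrán (1999), prove that the one-sample quantile process converges in $L^1$ if and only if $Q$ is locally absolutely continuous and the tail condition above holds. Condition (3) is strictly weaker than absolute continuity. Our proofs use Knight's identity, convexity arguments in the spirit of Pollard (1991), and the duality behind regression rank scores.

**Outline of the Paper.** Section 2 illustrates the results. Section 3 introduces the convex functions that govern $\widetilde\beta$. Section 4 states the assumptions and theorems, and Section 5 concludes. The Appendix contains the proofs.

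## 2. Examples

Throughout this section, model (2) and the assumptions of Section 4 hold, and $X=(1,Z')'$ with $\mathrm E[Z]=0$. We write $\widetilde b$, $\widehat b$, and $b$ for the slope components of $\widetilde\beta$, $\widehat\beta$, and $\beta$. The first two examples are derived in Remark 4.2.

### 2.1. Errors on a Grid

Let $Z$ be a scalar whose support has endpoints $z_0<0<z_1$, and let $\varepsilon$ take values on a grid. Then
$$\widetilde b-b=\frac{\mathrm{Var}(Z)}{|z_0|z_1}\,(\widehat b-b)+o_P(T^{-1/2}).\tag{4}$$
The factor equals one only for binary $Z$, and it equals $1/3$ for uniform $Z$. It does not depend on $\psi$, on the error law, or on how fine the grid is.

### 2.2. Binary Outcome

Let $Y$ be a nondegenerate binary variable independent of $Z$, let $Z$ be uniform on $\{-1,1\}^d$ with $d\ge2$, and let $\psi\equiv1$. Up to $o_P(T^{-1/2})$, the vector $\widetilde b$ keeps the OLS slope that is largest in absolute value and sets all other slopes to zero. Its limit law is concentrated on the coordinate axes.

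### 2.3. Errors With and Without a Density

Let $\psi\equiv1$ and let the design be non-saturated. If $Q(u)$ is $u$ plus the Cantor function, then $\varepsilon$ has a bounded density and its support is an interval. By self-similarity, (3) fails along $h=3^{-k}$. Hence $\widetilde\beta$ is not equivalent to OLS.

On the other hand, there are nonconstant, continuous, nondecreasing functions $Q$ with $Q'=0$ almost everywhere whose second differences are uniformly $o(h)$ (Shapiro, 1968; see also Piranian, 1966, and Kahane, 1969). Such errors have no density, and Lemma A.1 gives $\sqrt T(\widetilde\beta(u)-\beta(u))\to_P0$ for almost every $u$, where $\beta(u)$ is the true coefficient. Nevertheless, $\widetilde\beta$ is equivalent to OLS.

## 3. Motivation for the Limit Theory

### 3.1. A Dual Representation

Suppose that $q_{Y|X}(u)=X'\beta(u)$ for all $u$. Enlarging the probability space if needed, write $Y_t=X_t'\beta(U_t)$, with $U_t$ uniform on $(0,1)$ and independent of $X_t$. Define $\mu=\mathrm E[X]$, $m(u)=\mu'\beta(u)$, and
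$$W_T(u)=\frac1{\sqrt T}\sum_{t=1}^TX_t\big(u-\mathbb I\{U_t\le u\}\big),\qquad D_T(u)=\sqrt T\big(\widetilde\beta(u)-\beta(u)\big).$$
Here $\widetilde\beta(u)$ is any measurable minimizer of $\sum_t\rho_u(Y_t-X_t'b)$, where $\rho_u(y)=uy+(-y)_+$.

The residual $V_t=Y_t-X_t'\beta(u)$ is nonnegative if $U_t>u$ and nonpositive otherwise. Therefore
$$\sum_t\big[\rho_u(V_t-X_t'\delta)-\rho_u(V_t)\big]=\widehat B_T(u,\delta)-\sqrt T\,\delta'W_T(u),$$
where
$$\widehat B_T(u,\delta)=\sum_{t:\,U_t>u}(X_t'\delta-V_t)_++\sum_{t:\,U_t\le u}(V_t-X_t'\delta)_+ .$$
Let $B=\mathrm E[\widehat B_T]/T$, and define
$$\widehat\Phi_T(u,w)=\sup_\delta\{\sqrt Tw'\delta-\widehat B_T(u,\delta)\},\qquad \Phi_T(u,w)=\sup_\delta\{\sqrt Tw'\delta-TB(u,\delta)\}.$$
Both functions are convex in $w$, and
$$D_T(u)\ \text{ is a subgradient of }\ \widehat\Phi_T(u,\cdot)\ \text{ at }\ W_T(u).\tag{5}$$
If $M^*$ denotes the convex conjugate of $M(b)=\mathrm E[(X'b-Y)_+]$, we also have
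$$\Phi_T(u,w)=T\big[M^*(u\mu+w/\sqrt T)-M^*(u\mu)\big]-\sqrt T\,w'\beta(u).\tag{6}$$

Classical theory finds a quadratic limit of $\Phi_T(u,\cdot)$ for each $u$. We instead integrate over $u$ before taking the limit. Let $\Phi(u,w)$ be measurable in $u$ and convex in $w$, with $0\le\Phi(u,w)\le C\|w\|^2$. We call $\Phi$ the *limit potential* along a sequence of sample sizes if
$$\Phi_T(u,w)\,du\to\Phi(u,w)\,dm(u)\quad\text{vaguely on }(0,1),\text{ for every }w.$$

### 3.2. The Role of Second Differences

In model (2), put $\xi=X'(\mathrm E[XX'])^{-1}w$. Young's inequality gives
$$\Phi_T(u,w)\le\sqrt T\,\mathrm E\int_0^{\xi}\big(Q(u+r/\sqrt T)-Q(u)\big)dr .$$
For every $Q$, the right-hand side converges as a measure to $\frac12w'(\mathrm E[XX'])^{-1}w\,dQ(u)$, the potential of least squares. Young's inequality is an equality when $Q(u+\xi/\sqrt T)$ is a linear function of $X$. This is automatic in a saturated design. Otherwise, it requires $Q$ to be nearly affine at scale $T^{-1/2}$, which is what (3) expresses. Appendix B makes this argument precise in both directions.

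## 4. Asymptotic Theory

Let $W$ be the continuous centered Gaussian process with covariance $(u\wedge v-uv)\mathrm E[XX']$.

**Assumption 4.1.** *The observations are i.i.d. The vector $X\in\mathbb R^p$ has first component one and compact support $\mathcal X$, and $\mathrm E[XX']$ is nonsingular.*

The set $\mathcal X$ thus has at least $p$ points. The design is *saturated* if it has exactly $p$.

**Assumption 4.2.** *There is a left-continuous function $\beta(\cdot)$ such that $q_{Y|X=x}(u)=x'\beta(u)$ for all $x\in\mathcal X$ and $u\in(0,1)$.*

This is the case most favorable to the parametric estimator. It allows atoms, gaps, and singular components.

**Assumption 4.3.** *(i) $\int_0^1\sqrt{u(1-u)}\,dm(u)<\infty$. (ii) The function $\psi$ is bounded, measurable, and continuous $dm$-almost everywhere.*

Part (i) holds if $\mathrm E|Y|^{2+\delta}<\infty$ for some $\delta>0$. In model (2), it is the tail condition of the Introduction. Under these assumptions, (1) holds with $\beta=\int\beta(u)\psi(u)du$. We write $O_\psi$ for the interior of $\{u\in(0,1):\psi(u)\ne0\}$. By part (ii), $\psi$ vanishes $dm$-almost everywhere outside $O_\psi$.

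**Theorem 4.1.** *Under Assumptions 4.1–4.3, every sequence of sample sizes has a subsequence with a limit potential $\Phi$. Along it, jointly with $W_T\to_dW$,*
$$\sqrt T(\widetilde\beta-\beta)\to_d\int_0^1\psi(u)\,\nabla_w\Phi(u,W(u))\,dm(u).$$
*In particular, $\widetilde\beta$ is $\sqrt T$-consistent.*

To identify $\Phi$, we restrict the form of heteroscedasticity.

**Assumption 4.4.** *We have $d\beta(u)=\theta(u)dm(u)$, where $\theta$ is continuous, $\mu'\theta(u)=1$, and $x'\theta(u)>0$ for all $x\in\mathcal X$ and $u\in(0,1)$.*

This places no restriction on $m$. It holds with constant $\theta$ in model (2) and in linear location-scale models with positive scale. Define
$$H(u)=\Big(\mathrm E\Big[\frac{XX'}{X'\theta(u)}\Big]\Big)^{-1},\qquad\Phi_0(u,w)=\tfrac12w'H(u)w .$$
With a positive continuous conditional density $f$, the measure $H(u)dm(u)$ is the familiar $(\mathrm E[f(X'\beta(u)|X)XX'])^{-1}du$. The next theorem is our main result.

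**Theorem 4.2.** *Under Assumptions 4.1–4.4, the expansion*
$$\sqrt T(\widetilde\beta-\beta)=\int_0^1\psi(u)H(u)W_T(u)\,dm(u)+o_P(1)\tag{7}$$
*holds if and only if the design is saturated or $m$ is Zygmund-smooth on $O_\psi$.*

**Remark 4.1** (Equivalence of the Two Estimators). In model (2), $dm=dQ$ and $H=(\mathrm E[XX'])^{-1}$. A change of variables gives $e_t=\int\psi(u)(u-\mathbb I\{U_t\le u\})dQ(u)$. The integral in (7) is therefore $(\mathrm E[XX'])^{-1}T^{-1/2}\sum_tX_te_t$, and (7) says exactly that $\sqrt T(\widetilde\beta-\widehat\beta)\to_P0$. ∎

We next turn to jumps. Let $\mathcal K(u)=\{b:0\le x'b\le x'\theta(u)\text{ for all }x\in\mathcal X\}$, let $\sigma_u(w)=\max_{b\in\mathcal K(u)}w'b$, and define
$$J(u,w)=\int_{-\infty}^{\infty}\Big[\sigma_u(w+t\mu)-(w+t\mu)'\theta(u)\,\mathbb I\{t>0\}\Big]dt .$$

**Theorem 4.3.** *Let Assumptions 4.1–4.4 hold. Suppose that $m$ has jumps of sizes $m_j$ at points $u_j$, and that its continuous part $m_c$ is Zygmund-smooth on $O_\psi$. Then, jointly with $W_T\to_dW$,*
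$$\sqrt T(\widetilde\beta-\beta)\to_d\int_0^1\psi(u)H(u)W(u)\,dm_c(u)+\sum_j\psi(u_j)\,m_j\,\nabla_wJ(u_j,W(u_j)).$$

**Remark 4.2** (Derivation of the Examples). In the setting of Section 2, $\sigma_u=\sigma$ does not depend on $u$. For $w=(w_1,z')'$,
$$J(u,w)=\tfrac12w_1^2+\int\big(\sigma(t,z)-t_+\big)dt .$$
If $Z$ is scalar and $z>0$, the integrand is a tent with base $[z/z_0,z/z_1]$ and height $z/(z_1-z_0)$. The case $z<0$ is symmetric. The integral is thus $z^2/(2|z_0|z_1)$, which gives (4).

If the convex hull of the support of $Z$ is the unit ball of a norm $\|\cdot\|_Z$, the integrand is $\frac12(\|z\|_Z-|t|)_+$ and the integral is $\frac12\|z\|_Z^2$. Section 2.2 is the case of the maximum norm. ∎

**Remark 4.3** (Inference). When (3) fails, the classical variance formula need not apply to $\widetilde\beta$, as (4) shows. Under Theorem 4.3, the rate is known and a limit law exists. Subsampling with block size $b_T\to\infty$, $b_T/T\to0$, then consistently estimates the limiting distribution function of each component at its continuity points (Politis and Romano, 1994). ∎

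Finally, we show that Assumption 4.3(i) cannot be replaced by a weaker bound on the tails. For $\tau\in[0,1/2]$, let $\widetilde\beta^\tau=\int_\tau^{1-\tau}\widetilde\beta(u)\psi(u)du$ be the truncated estimator discussed by CLT.

**Theorem 4.4.** *Let $\psi(u)=\mathbb I\{u\ge1-\alpha\}/\alpha$ with $\alpha\in(0,1]$. Let $X=(1,Z)'$, where $Z$ equals $-2,-1,1$ with probabilities $\frac15,\frac15,\frac35$. Let $\bar\varepsilon\ge0$ be any random variable with $\int_0^\infty\sqrt{\mathrm P(\bar\varepsilon>y)}\,dy=\infty$.*

*Then there is an error $\varepsilon\ge0$ that is stochastically dominated by $\bar\varepsilon+1$, has finite variance, and has a bounded, continuous, positive density on $(0,\infty)$, with the following property. For i.i.d. data with $Y=\varepsilon$ independent of $X$, along some sequence of sample sizes,*
$$\sqrt T\inf_{0\le\tau\le1/2}\|\widetilde\beta^\tau-\beta\|\to_P\infty .$$

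**Remark 4.4** (Truncation). The infimum covers $\tau=0$ and every data-driven choice of $\tau$. In the same model, $\widehat\beta$ is $\sqrt T$-consistent and asymptotically normal. The failure arises because $\nabla_w\Phi$ need not be odd in $w$. Each dyadic block of the tail can then contribute a bias of order $T^{-1/2}$, and these biases add up. ∎

## 5. Conclusion

Linear quantiles make the parametric estimator consistent, but they do not determine its first-order behavior. In a non-saturated design, its classical expansion holds exactly under Zygmund smoothness. In the homoscedastic model, this is also the exact condition for agreement with the weighted-average quantile regression estimator. Our results assume independent observations and bounded regressors, and we have not treated the mixing time series allowed by CLT.

## Appendix A. Proof of Theorem 4.1

We begin with notation and three lemmas. Assumptions 4.1 and 4.2 are in force, and $C$ denotes constants that do not depend on $T$.

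Let $\kappa=\min_{\|v\|=1}\mathrm E|X'v|\in(0,1]$ and $\bar x=\max_{\mathcal X}\|x\|$. For $u<v$, we have $X'(\beta(v)-\beta(u))\ge0$, so
$$\kappa\|\beta(v)-\beta(u)\|\le m(v)-m(u).\tag{A.1}$$
For $0<r\le\min(u,1-u)/2$, put $\omega(u,r)=m(u+r)-m(u-r)$. By Fubini's theorem, for fixed $L$,
$$\sqrt T\,\omega(u,L/\sqrt T)\,du\to2L\,dm(u)\quad\text{vaguely.}\tag{A.2}$$

Fix a finite $\kappa/(12\bar x)$-net of the unit sphere that contains the coordinate vectors. Let $\mathcal G$ consist of the constant one and the functions $(\pm x'v)_+$, with $v$ in the net. Put $c_0=\kappa/(24\sqrt p)$ and
$$\nu_T(v)=\max_{g\in\mathcal G}\Big|\frac1T\sum_tg(X_t)\big(\mathbb I\{U_t\le v\}-v\big)\Big|.$$
Call a radius $r$ *good at $u$* if $\nu_T\le c_0r$ at $u-r$, $u$, and $u+r$. Let $\Omega_T$ be the event that the sample mean of each $g\in\mathcal G$ is within $c_0$ of its expectation. Then $\mathrm P(\Omega_T)\to1$.

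**Lemma A.1.** *Let $C_0=12\bar x/\kappa^2$ and $\|w\|\le\kappa\sqrt Tr/4$. Every $\delta$ with $\sqrt Tw'\delta\ge TB(u,\delta)$ satisfies $\|\delta\|\le C_0\omega(u,r)$. Consequently,*
$$0\le\Phi_T(u,w)\le C_0\|w\|\sqrt T\,\omega(u,r).\tag{A.3}$$
*If $\Omega_T$ holds and $r$ is good at $u$, the same is true for $\widehat B_T$ and $\widehat\Phi_T$, and $\|D_T(u)\|\le C_0\sqrt T\,\omega(u,r)$.*

*Proof.* Write $\omega=\omega(u,r)$. Keep only the terms of $\widehat B_T$ with $U_t\in(u-r,u+r]$. For these, $|V_t|\le\bar x\omega/\kappa$ by (A.1). For each of the intervals $I=(u-r,u]$ and $I=(u,u+r]$, the quantity $(Tr)^{-1}\sum_tg(X_t)\mathbb I\{U_t\in I\}$ is within $3c_0$ of $\mathrm E[g(X)]$. Replacing $\delta/\|\delta\|$ by the nearest point of the net gives
$$\frac{\widehat B_T(u,\delta)}{Tr}\ge(\kappa-6c_0)\|\delta\|-(2+6c_0)\Big(\frac{\kappa\|\delta\|}{12}+\frac{\bar x\omega}\kappa\Big)\ge\frac\kappa2\|\delta\|-\frac{3\bar x\omega}{\kappa}.$$
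Taking expectations of the retained terms gives $B(u,\delta)/r\ge\kappa\|\delta\|-2\bar x\omega/\kappa$. The bounds on $\delta$ and on the potentials follow. Finally, goodness implies $\|W_T(u)\|\le2\sqrt p\,c_0\sqrt Tr\le\kappa\sqrt Tr/4$, so the bound applies to $\delta=\widetilde\beta(u)-\beta(u)$. ∎

By Donsker's theorem, $\sup_v\nu_T(v)=O_P(T^{-1/2})$. Hence, for compact $I\subset(0,1)$ and large $L$, the radius $L/\sqrt T$ is good at all $u\in I$ with probability close to one. In particular, $\int_I\|D_T\|du=O_P(1)$.

**Lemma A.2.** *If $\mathrm E[Y^2]<\infty$ and $\int_{(0,1/2)}\sqrt v\,dm(v)<\infty$, then for every $c>0$,*
$$\lim_{\epsilon\downarrow0}\limsup_T\mathrm P\Big(\int_0^\epsilon\|D_T(u)\|du>c\Big)=0.$$
*The symmetric statement holds at $u=1$.*

*Proof.* Fix $k$, let $u\le1/2$, and work on $\Omega_T$. Comparing $\widetilde\beta(u)$ with the constant fit $\min_tY_t$ and using $\rho_u(y)\ge u|y|$, we get
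$$\frac\kappa2\|\widetilde\beta(u)\|\le\frac1T\sum_t|X_t'\widetilde\beta(u)|\le3\max_t|Y_t|=o_P(\sqrt T).$$
Also, $\sqrt T\int_0^{k/T}\|\beta(u)\|du\le(k\int_0^{k/T}\|\beta(u)\|^2du)^{1/2}\to0$. Thus $\int_0^{k/T}\|D_T\|du=o_P(1)$.

The process $v^{-1}\sum_tg(X_t)(\mathbb I\{U_t\le v\}-v)$ is a reverse martingale in $v$. By Doob's inequality, with probability at least $1-C/k$ we have $\nu_T(v)\le c_0v/3$ for all $v\ge k/(2T)$. On this event, $u/2$ is good at every $u\in[k/T,1/2]$.

Let $r_T(u)$ be the smallest good radius in $\{2^{-i}u:1\le i\le T\}$, and $\infty$ if there is none. Since $\mathrm E[\nu_T(v)^2]\le Cv/T$, we have, for all $s\ge0$,
$$\mathrm P(s\le r_T(u)<\infty)\le\frac{C}{1+Ts^2/u}.$$
Indeed, this is trivial unless $\sqrt{u/T}<s\le u/2$. In that case, apply Chebyshev's inequality to the radius in $[s/2,s)$, which must fail to be good.

If $|u-v|\le u/2$, then $u\le2v$ and $v<2u$. Fubini's theorem therefore yields
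$$\mathrm E\int_0^\epsilon\sqrt T\,\omega(u,r_T(u))\,\mathbb I\{r_T(u)<\infty\}du\le C\int_{(0,2\epsilon)}\int_{\mathbb R}\frac{\sqrt T\,du}{1+T(u-v)^2/v}\,dm(v)\le C\int_{(0,2\epsilon)}\sqrt v\,dm(v).$$
Apply Lemma A.1, let $\epsilon\downarrow0$, and then let $k\to\infty$. ∎

For use in Appendix D, the next lemma lets the coefficient curve depend on $T$.

**Lemma A.3.** *Fix the law of $X$, and let $\beta_T(\cdot)$ be coefficient curves with $dm_T\to dm$ vaguely.*

*(i) Every subsequence has a further subsequence with a limit potential $\Phi$. Moreover, $\|\nabla_w\Phi(u,w)\|\le C\|w\|$, where $C$ depends only on the law of $X$.*

*(ii) Let $\varphi$ be bounded, measurable, compactly supported in $(0,1)$, and $dm$-almost everywhere continuous. Along such a subsequence,*
$$\int\varphi D_T\,du\to_d\int\varphi(u)\nabla_w\Phi(u,W(u))\,dm(u).$$
*The convergence is joint with $W_T\to_dW$, and joint over finitely many sequences of curves applied to the same $(X_t,U_t)$.*

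*Proof.* (i) The convergence (A.2) remains valid. Together with (A.3) for $r=4\|w\|/(\kappa\sqrt T)$, it shows that the measures $\Phi_T(u,w)du$ are eventually bounded on each compact set, and that their limit points are at most $(8C_0/\kappa)\|w\|^2dm$.

Choose a subsequence along which these measures converge for all $w\in\mathbb Q^p$. Outside one $dm$-null set, the limiting densities satisfy the quadratic bound and all rational convexity inequalities. They therefore extend to convex functions $\Phi(u,\cdot)$. Convexity and the quadratic bound give the bound on the gradient.

By convexity and (A.3), $\Phi_T(u,\cdot)$ is Lipschitz on any fixed ball, with a constant whose integral over a compact set of $u$ is bounded in $T$. Hence the convergence extends to all $w$. The same Lipschitz bound, with approximation by step functions whose breakpoints are not atoms of $dm$, gives
$$\int\varphi\,\Phi_T(u,w_T(u))du\to\int\varphi\,\Phi(u,w(u))dm\tag{A.4}$$
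whenever $w_T(\cdot)$ converges uniformly to a continuous $w(\cdot)$.

(ii) We first show that, for compact $I$ and fixed $R$,
$$\int_I\sup_{\|w\|\le R}|\widehat\Phi_T(u,w)-\Phi_T(u,w)|\,du\to_P0.\tag{A.5}$$
Take $L\ge4R/\kappa$. Let $\mathcal E_T$ be the event that $\Omega_T$ holds and $L/\sqrt T$ is good throughout $I$. Fix $u\in I$ and put $a=C_0\omega(u,L/\sqrt T)$. On $\mathcal E_T$, both suprema defining the potentials are attained in the ball $\|\delta\|\le a$, and both lie in $[0,R\sqrt Ta]$.

On this ball, the summands of $\widehat B_T$ lie in $[0,\bar xa]$ and are $\bar x$-Lipschitz in $\delta$. Apply Bernstein's inequality on an $(a/T)$-net. With probability at least $1-2(3T)^p\exp(-3T^{1/6}/8)$,
$$|\widehat B_T(u,\delta)-TB(u,\delta)|\le T^{-1/6}\,TB(u,\delta)+CaT^{1/3}\quad\text{for all }\|\delta\|\le a.$$
At a maximizer of either problem, the corresponding function $\widehat B_T$ or $TB$ is at most $R\sqrt Ta$. So $|\widehat B_T-TB|\le CaT^{1/3}$ at both maximizers, and the same bound holds for $|\widehat\Phi_T-\Phi_T|$.

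The integrand in (A.5), multiplied by the indicator of $\mathcal E_T$, thus has expectation $o(1)\sqrt Ta$, uniformly in $u$. Integrating with (A.2) and then letting $L\to\infty$ proves (A.5).

Now let $\varphi\ge0$, and define
$$\widehat A_T(w)=\int\varphi\,\widehat\Phi_T(u,W_T(u)+w)du,\qquad A(w)=\int\varphi\,\Phi(u,W(u)+w)dm .$$
By (A.4), (A.5), Donsker's theorem, and the extended continuous mapping theorem, $\widehat A_T\to_dA$ at any finite set of points, jointly with $W_T$. By (5), for a coordinate vector $\iota$ and $s>0$,
$$\frac{\widehat A_T(0)-\widehat A_T(-s\iota)}s\le\iota'\!\int\varphi D_T\,du\le\frac{\widehat A_T(s\iota)-\widehat A_T(0)}s .$$

Each $W(u)$ has a density, and convex functions are differentiable almost everywhere. By Fubini's theorem and dominated convergence, both difference quotients of $A$ converge almost surely to $\iota'\int\varphi\,\nabla_w\Phi(u,W(u))dm$ as $s\downarrow0$. Letting $T\to\infty$ and then $s\downarrow0$ proves the claim.

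Up to $o_P(1)$, all the bounds used are functionals of the same process $W_T$. The argument therefore applies jointly to several curves, and to the positive and negative parts of a general $\varphi$. ∎

*Proof of Theorem 4.1.* By Minkowski's inequality, Assumption 4.3(i) gives $\int m^2du<\infty$. Hence $\mathrm E[Y^2]<\infty$ by (A.1).

Apply Lemma A.3 to $\varphi=\psi\chi$, where $\chi$ is a continuous, compactly supported cutoff equal to one on $[\epsilon,1-\epsilon]$. As $\epsilon\downarrow0$, the omitted part of $\int\psi D_Tdu$ is negligible by Lemma A.2. The omitted part of the limit is negligible because $\mathrm E\int\|W\|dm<\infty$. ∎

## Appendix B. Proof of Theorem 4.2

For a nondecreasing function $g$ on an interval, define
$$\Lambda(g;y,\xi)=\int_{r>\xi}(y-g(r))_+dr+\int_{r<\xi}(g(r)-y)_+dr\ge0.$$
For $\xi$ interior to the interval, it vanishes exactly when $y\in[g(\xi-),g(\xi+)]$. Differentiating in $\xi$ shows that
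$$\Lambda(g;y,\xi)=\Lambda(g;y,0)-y\xi+\int_0^\xi g(r)dr.\tag{B.1}$$
Put $\gamma_{T,u}(r)=\sqrt T(\beta(u+r/\sqrt T)-\beta(u))$ and $\xi_{u,w}(x)=x'H(u)w/x'\theta(u)$, and define
$$d_T(u,w)=\inf_b\mathrm E\big[\Lambda(X'\gamma_{T,u};X'b,\xi_{u,w}(X))\big].$$

**Lemma B.1.** *Along any sequence with limit potential $\Phi$, we have $d_T(u,w)du\to(\Phi_0-\Phi)(u,w)\,dm(u)$ vaguely.*

*Proof.* Write $\xi=\xi_{u,w}(X)$. Then $\mathrm E[X\xi]=w$ and $\mathrm E[\xi^2X'\theta(u)]=w'H(u)w$. A change of variables gives $TB(u,b/\sqrt T)=\mathrm E[\Lambda(X'\gamma_{T,u};X'b,0)]$. Hence, by (B.1),
$$\Phi_T(u,w)+d_T(u,w)=\mathrm E\int_0^\xi X'\gamma_{T,u}(r)dr.\tag{B.2}$$
For almost every $u$, the right-hand side equals $\mathrm E\int\sqrt T\,k_\xi(\sqrt T(v-u))X'\theta(v)dm(v)$. Here $k_\xi(s)=|\xi-s|$ for $s$ between $0$ and $\xi$, and $k_\xi(s)=0$ otherwise.

We have $\int k_\xi=\xi^2/2$, and $\xi_{u,w}(x)$ is continuous in $(u,x)$. By Fubini's theorem and dominated convergence, the right-hand side of (B.2), multiplied by $du$, converges vaguely to $\Phi_0\,dm$. ∎

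Fix a compact interval $I\subset(0,1)$ and $R\ge3\|\mu\|$. Choose $L$ such that $|\xi_{u,w}(x)|\le L-1$ for all $u\in I$, $x\in\mathcal X$, and $\|w\|\le R$. Since $H(u)\mu=\theta(u)$, necessarily $L\ge4$. Define
$$N_T(u)=\sqrt T\omega(u,L/\sqrt T),\qquad\Theta_T(u)=\iint_{|r|+|s|\le L}\big|\mu'[\gamma_{T,u}(r+s)-2\gamma_{T,u}(r)+\gamma_{T,u}(r-s)]\big|\,dr\,ds .$$
By (B.2), $d_T\le CN_T$. The next lemma compares $d_T$ with second differences in both directions.

**Lemma B.2.** *Fix $\epsilon>0$ and $\|w\|\le R$. There is a constant $C_\epsilon$ such that the following hold for all large $T$ and all $u\in I$.*

*(i) $d_T(u,w)\le\epsilon N_T(u)+C_\epsilon\Theta_T(u)$.*

*(ii) If the design is not saturated and $h\sqrt T\in[1/2,1]$, then*
$$\frac{|m(u+h)-2m(u)+m(u-h)|}h\le\epsilon N_T(u)+C_\epsilon\int_{\|v\|\le R}d_T(u,v)\,dv .$$

*Proof.* Suppose that one of the inequalities fails with $C_\epsilon=n$ at some $T_n\to\infty$ and $u_n\in I$. Both left-hand sides are at most $CN_T(u)$. So $N_n=N_{T_n}(u_n)$ is positive, and the term multiplying $C_\epsilon$ is $o(N_n)$.

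Put $\gamma_n=\gamma_{T_n,u_n}/N_n$ and $g_n=\mu'\gamma_n$. The function $g_n$ is nondecreasing, vanishes at zero, and is bounded by one on $[-L,L]$. By Helly's theorem, we may assume that $u_n\to u_*$ and that $g_n\to g$ pointwise on $[-L,L]$. Continuity of $\theta$ then gives $\gamma_n\to\theta_*g$ pointwise, where $\theta_*=\theta(u_*)$. In each case, we show that the left-hand side is $o(N_n)$, which is a contradiction.

(i) The second differences of $g$ vanish almost everywhere. Mollifying and using monotonicity shows that $g(r)=cr$ on $(-L,L)$ for some $c\ge0$.

Take $b_n=cH(u_n)w$, so that $x'b_n=c\,x'\theta(u_n)\,\xi_{u_n,w}(x)$. For large $n$ and all $x\in\mathcal X$, the integrands of $\Lambda(x'\gamma_n;x'b_n,\xi_{u_n,w}(x))$ vanish on $|r|\ge L-1/2$. If $c>0$, this follows from monotonicity and convergence at $\pm(L-1/2)$. If $c=0$, it follows from $r\,x'\gamma_n(r)\ge0$.

On $|r|<L-1/2$, the integrands are bounded and tend to zero. Hence $d_{T_n}(u_n,w)/N_n\to0$.

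(ii) Passing to a subsequence, $d_{T_n}(u_n,w)/N_n\to0$ for almost every $w$ in the ball of radius $R$. For such $w$, choose $b_n$ with $\mathrm E[\Lambda(X'\gamma_n;X'b_n,\xi_{u_n,w}(X))]\to0$. This expectation is at least $\mathrm E[(|X'b_n|-\bar x/\kappa)_+]$, so $b_n$ has a limit point $b$.

Put $\widetilde X=X/X'\theta_*$ and $v=H(u_*)w$. Fatou's lemma gives
$$\widetilde X'b\in\big[g(\widetilde X'v-),\,g(\widetilde X'v+)\big]\quad\text{almost surely.}$$
By Fubini's theorem, for almost every $v$ the variable $\widetilde X'v$ almost surely avoids the discontinuities of $g$. Thus $g(\widetilde X'v)$ is linear in $\widetilde X$ for almost every $v$ in a neighborhood of the segment $\{t\theta_*:|t|\le2\}$.

The linear functions of $\widetilde X$ form a $p$-dimensional subspace of $C(\mathcal X)$ that contains the constants and separates points. If it were closed under squaring, it would be an algebra. By the Stone–Weierstrass theorem it would equal $C(\mathcal X)$, and the design would be saturated. So there is $v_0$ such that the residual $\zeta$ from the linear projection of $(\widetilde X'v_0)^2$ on $\widetilde X$ is nonzero.

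We have $\mathrm E[\zeta g(\widetilde X'v)]=0$ for almost every $v$ near the segment. Since $\widetilde X'\theta_*=1$, averaging over shifts of $v$ along $\theta_*$ gives the same identity for any sufficiently fine mollification $\bar g$ of $g$. By continuity, it then holds for every $v$ near the segment.

Set $v=t\theta_*+sv_0$ and differentiate twice at $s=0$. This gives $\bar g''(t)\mathrm E[\zeta^2]=0$. Hence $g$ is affine on $(-2,2)$, and $g_n\to g$ uniformly on $[-1,1]$. With $s_n=h_n\sqrt{T_n}\in[1/2,1]$, the left-hand side divided by $N_n$ is $|g_n(s_n)+g_n(-s_n)|/s_n$, which tends to zero. ∎

The last lemma rules out cancellation between different quantile indices.

**Lemma B.3.** *Let $f(u,w)$ be measurable with $\|f(u,w)\|\le C\|w\|$. If $\int f(u,W(u))dm(u)=0$ almost surely, then for $dm$-almost every $u$, $f(u,\cdot)=0$ almost everywhere.*

*Proof.* Let $\bar f(u,z)=\mathrm E[f(u,W(u)+z)]$, which is continuous in $z$. For a smooth, compactly supported $\eta:(0,1)\to\mathbb R^p$, the laws of $W$ and $W+\eta$ are equivalent by the Cameron–Martin theorem. So the hypothesis also holds for $W+\eta$, and $\int\bar f(u,\eta(u))dm=0$.

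Let $\eta$ tend to $z\,\mathbb I_{(a,b)}$, where $0<a<b<1$, and subtract the identity for $\eta=0$. This gives $\int_{(a,b)}[\bar f(u,z)-\bar f(u,0)]dm=0$. Therefore $\bar f(u,\cdot)$ is constant for $dm$-almost every $u$.

By completeness of the Gaussian location family, $f(u,\cdot)$ is almost everywhere constant. The bound $C\|w\|$ forces the constant to be zero. ∎

*Proof of Theorem 4.2.* Since $\|\theta(u)\|\le1/\kappa$, the matrices $H(u)$ are bounded. The cutoff argument for Theorem 4.1 thus applies also to the integral in (7). Along a subsequence with limit potential $\Phi$,
$$\sqrt T(\widetilde\beta-\beta)-\int\psi HW_T\,dm\to_d\int\psi(u)\,\nabla_w(\Phi-\Phi_0)(u,W(u))\,dm(u).$$
By Lemma B.3 and $\Phi(u,0)=0$, expansion (7) holds if and only if every limit potential equals $\Phi_0$ for $dm$-almost every $u\in O_\psi$. By Lemma B.1, this is equivalent to
$$\int_Id_T(u,w)du\to0\quad\text{for all }w\text{ and all compact intervals }I\subset O_\psi.\tag{B.3}$$

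If the design is saturated, every function on $\mathcal X$ is linear. We may then take $x'b=x'\gamma_{T,u}(\xi_{u,w}(x))$, so $d_T=0$.

If $m$ is Zygmund-smooth on $O_\psi$, then $\int_I\Theta_Tdu\to0$. Since $\int_IN_Tdu$ is bounded, Lemma B.2(i) gives (B.3).

Conversely, suppose that (B.3) holds and the design is not saturated. Integrate Lemma B.2(ii) over $I$ with $T=\lfloor h^{-2}\rfloor$. The last term tends to zero by bounded convergence. Letting $\epsilon\downarrow0$ gives (3). ∎

## Appendix C. Proof of Theorem 4.3

By Theorem 4.1, it suffices to identify an arbitrary limit potential $\Phi$ on $O_\psi$.

Let $m_d=m-m_c$, and bound $\Theta_T$ by the sum of the contributions of $m_c$ and $m_d$. Lemmas B.1 and B.2(i), with (A.2), give
$$0\le(\Phi_0-\Phi)(u,w)\,dm\le2L\epsilon\,dm+C_\epsilon'\,dm_d$$
on the interior of each compact interval in $O_\psi$. Restricting to the complement of the atoms and letting $\epsilon\downarrow0$ shows that $\Phi=\Phi_0$ for $dm_c$-almost every $u\in O_\psi$.

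Now fix an atom $u_j$. We have $B(u_j,\delta)=0$ exactly when $0\le X'\delta\le m_jX'\theta(u_j)$ almost surely. So the subdifferential of $M^*$ at $u_j\mu$ is $\beta(u_j)+m_j\mathcal K(u_j)$. By (A.3) and (6), $M^*$ is finite near $u_j\mu$. Its directional derivative there is therefore the support function of this set.

By (6) and $\sigma_u(t\mu)=t_+$, for $t\ne0$,
$$T^{-1/2}\Phi_T(u_j+t/\sqrt T,w)\to m_j\big[\sigma_{u_j}(w+t\mu)-(w+t\mu)'\theta(u_j)\mathbb I\{t>0\}\big].$$
Let $A>4\|w\|/\kappa$. By (A.3), the convergence is bounded on $|t|\le A$, and the limit vanishes for $|t|>A$. The window $|u-u_j|\le A/\sqrt T$ thus contributes $m_jJ(u_j,w)+o(1)$ to $\int\Phi_T(u,w)du$.

By (A.3) again, the rest of $[u_j-\epsilon,u_j+\epsilon]$ contributes at most $C\,dm([u_j-2\epsilon,u_j+2\epsilon]\setminus\{u_j\})$, which vanishes as $\epsilon\downarrow0$. Hence $\Phi(u_j,\cdot)=J(u_j,\cdot)$. ∎

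## Appendix D. Proof of Theorem 4.4

Here $Y_t=Q(U_t)$, $\mu=(1,0)'$, and $w=(w_1,z)'$. Let $S(r)$ equal $0$ for $r\le0$, $2/5$ for $0<r\le1$, and $1$ for $r>1$. A *plain step* of height $a$ at $u_0$ is $a\,\mathbb I\{u>u_0\}$. A *split step* of width $\lambda$ is $aS(\sqrt T(u-u_0)/\lambda)$. We first show that splitting a step creates a bias.

**Lemma D.1.** *In the setting of Lemma A.3, suppose that near $u_0$ the function $Q_T$ is a fixed continuous function plus a step of height $a>0$. Then, for almost every $w$, the derivative $\partial_z\Phi(u_0,w)$ equals $z/2$ for a plain step and $\lambda G(z/\lambda)$ for a split step. Here $G$ is a fixed function of linear growth, and $\mathrm E[G(\sigma\zeta)]\ne0$ for some $\sigma>0$, where $\zeta\sim N(0,1)$.*

*Proof.* Consider a split step, and let $\Gamma(\delta)=\mathrm E[\Lambda(aS(\cdot/\lambda);X'\delta,0)]$. This closed convex function is finite exactly on $\{\delta:0\le x'\delta\le a\text{ for all }x\in\mathcal X\}$, a compact set with nonempty interior.

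Off the boundary of that set, $\sqrt TB(u_0,\delta)\to\Gamma(\delta)$. This implies epi-convergence, and hence pointwise convergence of the conjugates to the finite function $\Gamma^*$ (Rockafellar and Wets, 1998, Theorems 7.17 and 11.34). The window argument of Appendix C, with $A+\lambda$ in place of $A$, gives
$$a\,\Phi(u_0,w)=\int\big[\Gamma^*(w+t\mu)-\Gamma^*(t\mu)-w_1aS(t/\lambda)\big]dt .$$
For a plain step, the same argument gives $\Phi(u_0,\cdot)=J(u_0,\cdot)$, whose $z$-derivative is $z/2$ by Remark 4.2.

For a split step, rescaling reduces the calculation to $a=\lambda=1$. The $z$-derivative is then $G(z)=\int\delta_2(t,z)dt$, where $\delta(t,z)$ maximizes $t\delta_1+z\delta_2-\Gamma(\delta)$. Lemma A.3(i) gives linear growth.

Put $t'=5t$ and $z'=5z$. By (B.1), a line $\delta$ is a maximizer if its values $(y_1,y_2,y_3)$ at $Z=-2,-1,1$ satisfy $y_i\in[S(\xi_i-),S(\xi_i+)]$ for some multipliers with
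$$\xi_1+\xi_2+3\xi_3=t',\qquad-2\xi_1-\xi_2+3\xi_3=z'.$$
Each of the following vectors solves these equations:
$$\xi^{\rm I}=\Big(\frac{t'-z'}3,0,\frac{2t'+z'}9\Big),\quad\xi^{\rm II}=\Big(0,\frac{t'-z'}2,\frac{t'+z'}6\Big),\quad\xi^{\rm III}=\Big(\frac{t'-z'-2}3,1,\frac{2t'+z'-1}9\Big).$$
Allow the middle value of $S$ to be $c\in\{2/5,3/5\}$, and put $\bar c=1-c$. For $2<z'<3$, the maximizers are as follows.

| Range of $t'$ | Multipliers | $(y_1,y_2,y_3)$ | Slope |
|---|---|---|---|
| $(-\infty,-z'/2)$ | $\xi^{\rm I}$ | $(0,0,0)$ | $0$ |
| $(-z'/2,z')$ | $\xi^{\rm I}$ | $(0,c/3,c)$ | $c/3$ |
| $(z',6-z')$ | $\xi^{\rm II}$ | $(c,c,c)$ | $0$ |
| $(6-z',z'+2)$ | $\xi^{\rm II}$ | $(c-\bar c/2,c,1)$ | $\bar c/2$ |
| $(z'+2,z'+5)$ | $\xi^{\rm III}$ | $(c,c+\bar c/3,1)$ | $\bar c/3$ |
| $(z'+5,\infty)$ | $\xi^{\rm III}$ | $(1,1,1)$ | $0$ |

Integrating the slope gives $G_c(z)=z/2+\bar c(5z-2)/10$. The reflection $(y,\xi)\mapsto(1-y,1-\xi)$ gives $G_c(-z)=-G_{1-c}(z)$. For $G=G_{2/5}$, we conclude that
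$$G(z)+G(-z)=(5z-2)/50,\qquad2/5<z<3/5.$$
By uniqueness of Laplace transforms, $\mathrm E[G(\sigma\zeta)]$ cannot vanish for every $\sigma>0$. ∎

*Proof of Theorem 4.4.* **Step 1: step heights.** Let $u_j=1-2^{-j}$, and let $\bar Q$ be the quantile function of $\bar\varepsilon$. For $j\ge2$, put $v_j=\min\{1,2^{-j/2}(\bar Q(u_j)-\bar Q(u_{j-1}))\}$. The hypothesis gives $\sum v_j=\infty$.

Let $\pi_j=v_j/(1+\sum_{i\le j}v_i)$. By the Abel–Dini theorem, $\sum\pi_j=\infty$ and $\sum\pi_j^2<\infty$. Reset $\pi_j=0$ for the finitely many $j$ with $u_j\le1-\alpha$, and put $a_j=2^{j/2}\pi_j$. We will take
$$Q(u)=u+\sum_{j\ge2}a_jS_j(u),$$
where $S_j$ is a $C^1$ distribution function with $S_j(u_j)=0$ and $S_j(u_{j+1})=1$.

Any such $Q$ is $C^1$, satisfies $Q'\ge1$, and maps $(0,1)$ onto $(0,\infty)$. This gives the required density. Moreover, $Q\le1+\bar Q$, and by Young's convolution inequality,
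$$\int Q^2du\le2+2\sum_j\Big(\sum_{i\le j}2^{-(j-i)/2}\pi_i\Big)^2<\infty .$$

**Step 2: comparing candidates.** We choose the $S_j$ in stages. At stage $k$, suppose that they are fixed for $j\le n_0$, with $n_0=1$ at the first stage. Put $Q^\circ(u)=u+\sum_{j\le n_0}a_jS_j(u)$.

Let $s_j$ be the standard deviation of the second component of $W(u_j)$, and write this component as $s_j\zeta_j$. Put $\lambda_j=s_j/\sigma$, so that $a_j\lambda_j\asymp\pi_j$.

Take integers $n_0<n_1<\dots<n_k$, to be chosen below. For $\ell=1,\dots,k$, let $Q_{T,\ell}$ be $Q^\circ$ plus steps of height $a_j$ at $u_j$ for all $j>n_0$. These steps are split with width $\lambda_j$ for $j\le n_\ell$, and plain for $j>n_\ell$. Let $\widetilde b_\ell$ be the slope of $\widetilde\beta$ computed from the responses $Q_{T,\ell}(U_t)$.

We claim that extreme quantile indices cancel in $\widetilde b_{\ell'}-\widetilde b_\ell$. For large $T$, the $k$ samples differ only in responses that lie in a fixed interval $[1/2,\bar y]$. Choose $\epsilon>0$ so small that $u_{n_k}<1-\epsilon$ and that, with probability tending to one, each design point has more than $\epsilon T$ responses on each side of this interval.

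A $u$-regression quantile has at most $(1-u)T$ observations strictly above it. For $u\ge1-\epsilon$, it therefore exceeds $\bar y$ at all three design points. On the set of such lines, the $k$ objective functions differ by constants, so they have the same minimizers. The case $u\le\epsilon$ is symmetric.

When $|\bar Z|<1/2$, the minimizer is also unique for all but finitely many $u$. Indeed, a solution set with more than one point contains a segment whose direction $v$ is orthogonal to one of the design points. Then $\bar X'v\neq0$. The zero derivative along the segment forces $uT\bar X'v$ to equal one of the finitely many subset sums of the numbers $X_t'v$. This proves the claim.

We may therefore apply Lemma A.3 with a cutoff equal to one on $[\epsilon,1-\epsilon]$. By Lemma D.1, along a subsequence and for $\ell<\ell'$,
$$\sqrt T(\widetilde b_{\ell'}-\widetilde b_\ell)\to_d\frac1\alpha\sum_{n_\ell<j\le n_{\ell'}}a_j\lambda_j\Big[G(\sigma\zeta_j)-\frac{\sigma\zeta_j}2\Big]+R_{\ell,\ell'} .$$
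The remainder comes from $dQ^\circ$. By Lemma A.3(i), $\mathrm E|R_{\ell,\ell'}|$ has a bound that does not depend on $n_1,\dots,n_k$.

The mean of the sum has absolute value at least a positive constant times $\sum_{n_\ell<j\le n_{\ell'}}\pi_j$. The correlation of $\zeta_i$ and $\zeta_j$ is at most $2^{-|i-j|/2}$. By expansion in Hermite polynomials, the same bound holds for square-integrable functions of them. The variance of the sum is thus at most $C\sum_j\pi_j^2<\infty$.

Since $\sum\pi_j=\infty$, we can choose $n_1,\dots,n_k$ so that each limit exceeds $2k$ in absolute value with probability greater than $1-k^{-3}$.

**Step 3: fixing the error law.** Choose $T_k\ge4T_{k-1}^4$, with $T_0=1$, far along the subsequence. With probability at least $1-1/k$, the $k$ numbers $\sqrt{T_k}\,\widetilde b_\ell$ are pairwise more than $2k$ apart. In that case, at most one of them lies in $[-k,k]$. Hence, for some $\ell$,
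$$\mathrm P\big(\sqrt{T_k}\,|\widetilde b_\ell|\le k\big)\le2/k .$$
For $n_0<j\le n_k$, define $S_j$ by smoothing the corresponding steps of $Q_{T_k,\ell}$ on a set of total measure at most $T_k^{-2}$. Start the next stage from $n_k$.

Since $\sum\lambda_j<\infty$, a later stage $k'$ changes the quantile function on a set of measure at most $C/\sqrt{T_{k'}}$. The final $Q$ thus differs from $Q_{T_k,\ell}$ on a set of measure $O(T_k^{-2})$. The two samples of size $T_k$ coincide with probability tending to one. Therefore $\sqrt{T_k}\,\|\widetilde\beta-\beta\|\to_P\infty$ under $Q$.

**Step 4: truncation.** Suppose that $|\bar Z|<1/2$. By the first-order conditions, $\bar Z$ is a weighted average of the values $Z_t$ of the observations on or below any fitted quantile line. These observations include one with $Z_t=1$ and one with $Z_t\le-1$.

Since all responses are nonnegative, the fitted line is nonnegative on $[-1,1]$. Thus $\|\widetilde\beta(u)\|\le C\bar X'\widetilde\beta(u)$ for all $u$. As $\psi\ge0$, it follows that $\|\widetilde\beta-\widetilde\beta^\tau\|\le C\bar X'(\widetilde\beta-\widetilde\beta^\tau)$ for all $\tau$. Hence
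$$\|\widetilde\beta-\beta\|\le C\inf_\tau\|\widetilde\beta^\tau-\beta\|+C|\bar X'(\widetilde\beta-\beta)| .$$

It remains to bound the last term. The concave function $u\mapsto\min_bT^{-1}\sum_t\rho_u(Y_t-X_t'b)$ tends to zero at both endpoints and has derivative $\bar Y-\bar X'\widetilde\beta(u)$ almost everywhere. This gives the classical identity $\int_0^1\bar X'\widetilde\beta(u)du=\bar Y$; see Bassett and Koenker (1982) for this process. Therefore
$$\alpha\bar X'(\widetilde\beta-\beta)=\bar Y-\mathrm E[Y]-T^{-1/2}\bar X'\int_0^{1-\alpha}D_T(u)du=O_P(T^{-1/2})$$
by finite variance and Lemmas A.1 and A.2. Together with Step 3, this proves the theorem. ∎
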